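\documentclass{llncs}
\usepackage{amsmath,amssymb}

\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}

\begin{document}
\title{The Smallest Read-once Graph for\\ Single-digit Sudoku with Square Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Eppstein solves single-digit ``Nishio'' subproblems of Sudoku by searching a fixed acyclic graph whose paths are the valid placements of a digit. We prove that, for square blocks of every size, no read-once graph for this task has fewer vertices than his. The minimum is $290$ for $9\times 9$ puzzles and $19442$ for $16\times 16$ puzzles. We also prove, again for square blocks, that his time bound is optimal to within a constant factor among monotone arithmetic and $(\min,+)$ circuits for the valid placements.
\end{abstract}

\section{Introduction}

A Sudoku grid of order $n=k^2$ is an $n\times n$ array of cells, divided into $n$ blocks of size $k\times k$. In a solved puzzle, the copies of any one digit form a \emph{valid placement}: they meet each row, each column, and each block once. A solver who has confined a digit to a set $S$ of cells may therefore discard every cell of $S$ that lies in no valid placement within $S$. This deduction rule is known as \emph{Nishio}.

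Eppstein~\cite{Epp12} showed that applying the rule is NP-hard, and gave a practical algorithm for it. He precomputes a directed acyclic graph, with edges labeled by cells, whose source-to-sink paths spell out the valid placements. One depth-first search of the edges with labels in $S$ then performs the deduction. The graph sweeps across the puzzle column by column, remembering which rows it has used. Its vertices are the \emph{almost-balanced matrices}, the $k\times k$ zero-one matrices whose row sums differ from each other by at most one. If $A$ denotes their number, the search takes time $O(nA)$. For $9\times 9$ puzzles $A=290$, for $16\times 16$ puzzles $A=19442$, and in general $A\le 2^{n-\Omega(\sqrt n\log n)}$. Eppstein and Zhang~\cite{EppZha26} have since used the construction as a step in an algorithm for whole puzzles.

There are many other ways to build such a graph. It could fill in the blocks along diagonals, or in a growing square. It could let its earlier choices determine where to go next, or represent one placement by several paths. A more general dynamic program could solve separate regions of the grid and then join the solutions. Moreover, we now know that asymptotically faster algorithms exist. Building on the recent refutation of the exponential time hypothesis, Koana, Kumabe, and Nederlof~\cite{KKN26} solve set cover with sets of bounded size in subexponential time. Since $S$ contains a valid placement just when $n$ of its cells cover all $3n$ rows, columns, and blocks, their algorithm performs Nishio in time $2^{O(n\log\log n/\sqrt{\log n})}$. It is natural to ask how much could be gained merely by handing a better graph to Eppstein's simple search.

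We know of no earlier lower bound for this question. For unrestricted permutations, much is known: Jerrum and Snir~\cite{JerSni82} found the exact number of multiplications needed to compute the permanent without subtraction, and Kiah, Vardy, and Yao~\cite{KVY21} showed that the lattice of subsets is the minimal trellis for the permutations. Jukna~\cite{Juk15} surveys bounds of this type and their meaning for dynamic programming. For permutations, however, all partial solutions of a given size are alike. In Sudoku they differ according to the shape of the set of blocks that they occupy, and the difficulty is to find the best shape.

Our main result is that, for every $k$, Eppstein's graph has exactly the minimum number of vertices among all graphs that test for a valid placement without reading any cell twice on a path. Secondarily, we show that these graphs need $\Omega(nA)$ edges, and that monotone arithmetic and $(\min,+)$ circuits for the valid placements need $\Omega(nA)$ gates, matching his time bound. These results use no complexity assumptions. They concern square blocks, and a single graph or circuit that must be correct for all inputs.

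We use the counting method of Jerrum and Snir to reduce both results to a new isoperimetric inequality. Among the $k\times k$ zero-one matrices with a given number of ones, with row sums $r_i$ and column sums $c_j$, the product $\prod_i\binom{k}{r_i}\prod_j\binom{k}{c_j}$ is smallest when the ones are filled in row by row. The same statement for $\sum r_i(k-r_i)+\sum c_j(k-c_j)$ is a case of a classical theorem of Lindsey~\cite{Lin64}; see also~\cite{AhlKat78}. Cambie, Dong, and Mazzamurro~\cite{CDM22} study a related problem for entropy. Concavity alone does not imply such a statement. For instance, if we count the rows and columns that are neither empty nor full, then for $k\ge5$ a $2\times2$ square does better than four ones in a row. Our proof accordingly depends on finer properties of the binomial coefficients.

\section{Graphs}

Throughout, $k\ge 2$ and $n=k^2$. A \emph{band} is a horizontal line of $k$ blocks and a \emph{stack} is a vertical one. We refer to both as \emph{lines}.

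\begin{definition}
A \emph{Nishio graph} is a directed acyclic graph with a designated source and sink, in which each edge is either unlabeled or labeled by a cell, with the following two properties.
\begin{enumerate}
\item For every set $S$ of cells, there is a source-to-sink path with all of its labels in $S$ if and only if $S$ contains a valid placement.
\item The graph is \emph{read-once}: no cell labels two edges of a source-to-sink path.
\end{enumerate}
\end{definition}

Eppstein's graph is an example. Nothing would be gained by also allowing edges that test for the absence of a cell from $S$, as in a nondeterministic read-once branching program. Containing a valid placement is a monotone property, so erasing those tests leaves a Nishio graph.

Let $N(m)$ be the number of almost-balanced matrices with $m$ ones, so that $A=\sum_{m=0}^n N(m)$. If $m=qk+t$, with $0\le q<k$ and $0\le t\le k$, then
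\begin{equation}\label{eq:N}
N(m)=\binom kt\binom{k}{q+1}^{t}\binom kq^{k-t}=N(n-m).
\end{equation}

\begin{definition}
The \emph{weight} of a partition of the blocks into sets $B_1,\dots,B_p$ is the following product of multinomial coefficients, taken over the $2k$ lines $\ell$:
$$w(B_1,\dots,B_p)=\prod_{\ell}\frac{k!}{|\ell\cap B_1|!\cdots|\ell\cap B_p|!}.$$
The weight $w(B)$ of a set of blocks is the weight of the partition into $B$ and its complement.
\end{definition}

We identify $B$ with a $k\times k$ zero-one matrix. If its row sums are $r_i$ and its column sums are $c_j$, then $w(B)=\prod_i\binom k{r_i}\prod_j\binom k{c_j}$.

\begin{lemma}\label{lem:fraction}
Partition the blocks into sets $B_1,\dots,B_p$, and prescribe a set of puzzle rows and a set of puzzle columns for each $B_a$. The fraction of valid placements whose cells in each $B_a$ occupy exactly the prescribed rows and columns is at most $1/w(B_1,\dots,B_p)$.
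\end{lemma}

\begin{proof}
A valid placement amounts to $2k$ independently chosen bijections, one from the blocks of each band to its rows and one from the blocks of each stack to its columns~\cite{Dah09,Epp12}. Of the $k!$ bijections for a line $\ell$, at most $\prod_a|\ell\cap B_a|!$ agree with the prescription.
\end{proof}

\begin{lemma}\label{lem:levels}
Every Nishio graph has at least $\sum_{m=0}^n\min_{|B|=m}w(B)$ vertices.
\end{lemma}

\begin{proof}
Measure the length of a path by its number of labeled edges. The labels of any source-to-sink path include a valid placement, so its length is at least~$n$. By the two defining properties, each valid placement is the label set of such a path of length exactly $n$. Delete all vertices and edges that lie on no shortest source-to-sink path. Every remaining source-to-sink path is shortest, so the label sets of these paths are precisely the valid placements.

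For a remaining vertex $v$, fix a path from $v$ to the sink. It completes every path from the source to $v$ into a valid placement. Hence all paths from the source to $v$ cover the same rows, the same columns, and the same set $B_v$ of blocks. By Lemma~\ref{lem:fraction}, at most a $1/w(B_v)$ fraction of the valid placements have a path through $v$. For each $m$, every valid placement has a path through some vertex with $|B_v|=m$, so there are at least $\min_{|B|=m}w(B)$ such vertices.
\end{proof}

The first $m$ blocks in reading order have weight exactly $N(m)$. In the next two sections we show that no set of $m$ blocks has smaller weight. In those sections, rows and columns are always those of a $k\times k$ matrix.

\section{Concavity}

We begin with shapes that consist of $q$ full rows followed by $l$ rows of a common length $x$, where $x$ need not be an integer. For real $x\in[0,k]$, let
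$$h(x)=\ln\frac{\Gamma(k+1)}{\Gamma(x+1)\,\Gamma(k-x+1)},\qquad
\phi(x)=-h''(x)=\psi'(1+x)+\psi'(1+k-x),$$
where $\psi$ is the digamma function. Both $h$ and $\phi$ are symmetric about $k/2$, and $h(0)=0$. Since $\psi'(1+x)=\sum_{j\ge1}(x+j)^{-2}$, the function $\phi$ is positive and convex. In addition,
\begin{equation}\label{eq:xphi}
x\,\phi(x)\ \text{ is increasing on }[0,k].
\end{equation}
Indeed, $x\psi'(1+k-x)$ is a product of nonnegative increasing functions, and the standard integral for $\psi'$ gives $x\psi'(1+x)=\int_0^\infty e^{-u}\frac{u/x}{e^{u/x}-1}\,du$, whose integrand increases with $x$.

We write $L(m)=\ln N(m)$ and $M=h(\lfloor k/2\rfloor)$, and we denote the first and second differences of $h$ by
$$\eta_i=h(i)-h(i-1)=\ln\frac{k+1-i}{i},\qquad
d_i=\eta_i-\eta_{i+1}=\ln\Bigl(1+\frac1i\Bigr)+\ln\Bigl(1+\frac1{k-i}\Bigr).$$
For real $q\ge0$ and $l\ge1$ with $q+l\le k$, and for $0\le x\le k$, define
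\begin{align*}
W(q,l,x)&=l\,h(x)+x\,h(q+l)+(k-x)\,h(q), & g_q(l)&=\frac{h(q+l)-h(q)}{l},\\
\Psi(q,l,x)&=W(q,l,x)-k\,h(q+lx/k), & \Delta(q,l)&=g_q(1)-g_q(l).
\end{align*}
When its arguments are integers, $W$ is the logarithm of the weight of the shape described above. \emph{Complementation}, the substitution $(q,l,x)\mapsto(k-q-l,l,k-x)$, preserves $W$ and $\Psi$, and it replaces the size $m=qk+lx$ by $n-m$. If $q$ and $T=lx$ are integers and $T\le k$, then (\ref{eq:N}) gives
\begin{equation}\label{eq:near}
W(q,l,x)-L(qk+T)=l\,h(x)-h(T)-T\Delta(q,l).
\end{equation}

\begin{lemma}\label{lem:concave}
These functions have the following properties.
\begin{enumerate}
\item[(a)] $\Psi(q,l,x)$ is a concave function of $x$.
\item[(b)] $g_q(l)$ is a concave function of $\ln l$.
\item[(c)] If $l\ge2$, $a\in\{0,1\}$, and $a\le q\le k-l-a$, then $\Delta(q,l)\le\Delta(a,l)$.
\end{enumerate}
\end{lemma}

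\begin{proof}
For (a), let $\theta=l/k$ and $y=q+\theta x$. The second derivative of $\Psi$ is $l(\theta\phi(y)-\phi(x))$. If $y\le x$, then $\theta x\phi(y)\le y\phi(y)\le x\phi(x)$ by (\ref{eq:xphi}). If $y\ge x$, the same argument applies to $k-x$ and $k-y\ge\theta(k-x)$.

For (b), we have $g_q(l)=\int_0^1h'(q+sl)\,ds$, whose derivative with respect to $\ln l$ is $-\int_0^1 sl\,\phi(q+sl)\,ds$. This decreases with $l$, because $y\phi(q+y)=\frac{y}{q+y}\,(q+y)\phi(q+y)$ increases with $y$.

For (c), direct integration shows that
$$\Delta(q,l)=\Bigl(1-\frac1l\Bigr)\int_0^1\int_{q+s}^{q+l-s(l-1)}\phi(y)\,dy\,ds.$$
For fixed $s$, the inner interval has a length independent of $q$ and lies within $[a+s,k-a-s]$. Since $\phi$ is convex and symmetric, its integral over such an interval is largest when the interval is at an end of this range, as it is for $q=a$.
\end{proof}

Part (a) lets us bound $\Psi$ by its values at two points. Let
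$$E(q,l)=\Psi(q,l,k/l)=l\,h(k/l)-k\Delta(q,l)=k\bigl(g_0(k/l)+g_q(l)-g_q(1)\bigr).$$
By part (b), this is concave in $\ln l$. By part (a) and complementation,
\begin{equation}\label{eq:ends}
\Psi(q,l,x)\ge\min\{E(q,l),\,E(k-q-l,l)\}\qquad\text{for }\ k/l\le x\le k-k/l.
\end{equation}

\begin{lemma}\label{lem:E}
Let $k\ge5$. Then $E(q,l)\ge M$ in each of the following cases:
\begin{enumerate}
\item[(i)] $2\le l\le k/2$ and $0\le q\le k-l$;
\item[(ii)] $l\ge2$ and $1\le q\le k-l-1$;
\item[(iii)] $l$ is an integer, $k/2<l\le k-2$, and $q=k-l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first compare $M$ with $d_1=\ln\frac{2k}{k-1}$, by showing that
\begin{equation}\label{eq:M}
\tfrac k2\,d_1\le M\le(k-2)\,d_1.
\end{equation}
The left inequality says that $(\frac{2k}{k-1})^k\le\binom{k}{\lfloor k/2\rfloor}^2$. For $k=5$ this is $3125/32\le100$, and each increment of $k$ multiplies the left side by less than $2$ and the right side by more than $2$. For the right inequality, $\binom k{\lfloor k/2\rfloor}\le\frac32\,2^{k-2}$, while $(\frac k{k-1})^{k-2}\ge1+\frac{k-2}{k-1}\ge\frac32$.

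In case (i), Lemma~\ref{lem:concave}(c) gives $E(q,l)\ge E(0,l)$. By concavity in $\ln l$, this is at least $E(0,2)=E(0,k/2)=2h(k/2)-\frac k2d_1$, which is at least $M$ by (\ref{eq:M}).

For the other two cases, linear interpolation of $h$ between $1$ and $2$ gives
\begin{equation}\label{eq:interp}
E(q,l)\ge l\,d_1+k\eta_2-k\Delta(q,l)\qquad\text{for }\ l\ge k/2.
\end{equation}
In case (ii), we have $E(q,l)\ge E(1,l)\ge\min\{E(1,2),E(1,k-2)\}$ as before. The first of these values is covered by case (i). Since $\Delta(1,k-2)=\eta_2$, the second is at least $(k-2)d_1\ge M$.

In case (iii), put $b_0=0$ and $b_u=ud_u$. Then
$$\Delta(k-l,l)=\frac{h(l)}l-\eta_l=\frac1l\sum_{u=0}^{l-1}b_u.$$
Because $u\ln(1+1/u)$ is increasing, $b_l-b_u\ge(l-u)\ln(1+\frac1{k-l})$ for $u<l$. Replacing $l$ by $l+1$ therefore increases $\Delta(k-l,l)$ by
$$\frac1{l(l+1)}\sum_{u=0}^{l-1}(b_l-b_u)\ge\frac12\ln\Bigl(1+\frac1{k-l}\Bigr)\ge\frac12\ln\frac{k+1}{k-1}>\frac1k.$$
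As $d_1<1$, the right side of (\ref{eq:interp}) with $q=k-l$ is smallest, within the range of case (iii), at $l=k-2$. There it equals
$$(k-2)\,d_1+k\Bigl(d_2-\frac{h(2)}{k-2}\Bigr).$$
For $k=5,6,7$ this exceeds $2.37$, $3.21$, and $4.08$ respectively, whereas $M$ is $\ln10<2.31$, $\ln20<3$, and $\ln35<3.56$. For $k\ge8$ it suffices by (\ref{eq:M}) to show that the second term is nonnegative, that is, that $\bigl(\frac{3(k-1)}{2(k-2)}\bigr)^{k-2}\ge\binom k2$. For $k=8$ this is $(7/4)^6\ge28$, and each further increment of $k$ multiplies the left side by more than $3/2$ and the right side by at most $9/7$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $q\ge0$ and $l\ge1$ be integers with $q+l\le k-1$, and let $1\le x\le k-1$ be such that $m=qk+lx$ is an integer. If $q\ge1$ or $l\le x$, then $W(q,l,x)\ge L(m)$.
\end{lemma}

\begin{proof}
For $l=1$ equality holds, so let $l\ge2$. Put $T=lx$ and $U=l(k-x)$. If $T\le k$, then (\ref{eq:near}) and Lemma~\ref{lem:concave}(c) give
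$$W(q,l,x)-L(m)\ge T\bigl(g_0(T/l)+g_0(l)-g_0(T)-g_0(1)\bigr).$$
This is nonnegative by Lemma~\ref{lem:concave}(b), since $1\le l\le T$. The argument needs only $q+l\le k$ and $x\ge1$, so by complementation it also handles $U\le k$.

Now suppose that $T,U>k$, so that $k/l<x<k-k/l$. Since $T+U=lk$, we have $l\ge3$. Also $l\le k-2$, either because $q\ge1$ or because $l\le x<k-1$. In particular $k\ge5$. By (\ref{eq:N}) and the concavity of $h$ we have $L(m)\le M+kh(m/k)$, so it is enough to show that $\Psi(q,l,x)\ge M$.

This follows from (\ref{eq:ends}) and Lemma~\ref{lem:E} if $l\le k/2$ or $q\ge1$. Otherwise $q=0$ and $k/2<l\le x<k-k/l$, and concavity in $x$ gives
$$\Psi(0,l,x)\ge\min\{\Psi(0,l,k/2),\,E(k-l,l)\}.$$
The second value is at least $M$ by Lemma~\ref{lem:E}(iii). The first equals $\Psi(0,k/2,l)$, because $\Psi(0,l,x)$ is symmetric in $l$ and $x$. Since $2\le l\le k-2$, it is at least $M$ by (\ref{eq:ends}) and Lemma~\ref{lem:E}(i).
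\end{proof}

\section{Isoperimetry}

A \emph{diagram} is a zero-one matrix whose ones are left-justified in each row and whose row sums satisfy $r_1\ge\dots\ge r_k$. In a diagram $\sum_jh(c_j)=\sum_i\eta_ir_i$, so the logarithm of its weight is
$$W(r)=\sum_{i=1}^k\bigl(h(r_i)+\eta_ir_i\bigr).$$
This formula defines a concave function of a real vector $r\in[0,k]^k$. Its value is $W(q,l,x)$ at the vector formed by $q$ copies of $k$, then $l$ copies of $x$, then zeros.

The next lemma uses two rearrangements of a standard type; similar ones appear in~\cite{CDM22}.

\begin{lemma}\label{lem:normal}
For every matrix $B$ with $0<|B|<n$, there is a diagram of size $|B|$ or $n-|B|$ and weight at most $w(B)$ that has exactly $p$ nonempty rows, for some $1\le p\le k-1$, and that satisfies $r_1=k$ or $r_p\ge p$.
\end{lemma}

\begin{proof}
Left-justify and sort the rows of $B$. The new column sums majorize the old ones, so by the concavity of $h$ the weight does not increase. If the last row is now nonempty, then the first column is full. In that case complement the matrix, rotate it by a half turn, and transpose it. These operations preserve the weight, so in either case we have a diagram whose last row is empty.

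Let $D$ be the side length of the largest square of ones in its top left corner, so that $1\le D<k$. The $2(k-D)$ numbers $r_i$ and $c_i$ with $i>D$ are at most $D$, and they determine the diagram. Form a new diagram by reassigning the larger half of these numbers to the last $k-D$ columns and the smaller half to the last $k-D$ rows, each in decreasing order. The size is unchanged, as is the joint contribution of these rows and columns to the weight, and the last row is still empty.

For $i\le D$, the quantity $r_i+c_i-2D$ counts the reassigned numbers that are at least $i$, so it too is unchanged. Both $r_i$ and $c_i$ remain in $[D,k]$, and afterwards $r_i=k$ or $c_i=D$. By concavity, $h(r_i)+h(c_i)$ has not increased. Finally, taking $i=1$, either $r_1=k$ or there are exactly $D$ nonempty rows, each of length at least $D$.
\end{proof}

Minimizing the concave function $W$ over a suitable polytope of real vectors leads to the shapes of the previous section. However, it may lead to a row length $x$ within distance less than one of $0$ or $k$, where the conclusion of Lemma~\ref{lem:two} can fail. We make up the shortfall by keeping track of the gap between $W$ and its tangent plane at the original integer vector.

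\begin{theorem}\label{thm:iso}
Every $k\times k$ zero-one matrix with $m$ ones, row sums $r_i$, and column sums $c_j$ satisfies
$$\prod_{i=1}^k\binom k{r_i}\prod_{j=1}^k\binom k{c_j}\ge N(m).$$
\end{theorem}

\begin{proof}
The cases $m=0$ and $m=n$ are trivial. Since $N(m)=N(n-m)$, we may assume that the matrix is a diagram as in Lemma~\ref{lem:normal}, and we must show that $W(r)\ge L(m)$. Let $f$ be the number of its full rows. If $f=p$ then equality holds, so assume that $f<p$. We have $1\le r_i\le k-1$ for $f<i\le p$.

The nonincreasing vectors $v\in[0,k]^k$ with $v_i=k$ for $i\le f$ and $v_i=0$ for $i>p$ form a simplex, whose vertices are its vectors with all coordinates in $\{0,k\}$. Let $Q$ be the intersection of this simplex with the hyperplane $\sum v_i=m$; it contains $r$. Choose a vertex $v$ of $Q$ that minimizes the affine function tangent to $W$ at $r$. The value of that function at $v$ is at most its value at $r$, which is to say that
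\begin{equation}\label{eq:tangent}
W(r)\ge W(v)+\sum_{i=1}^k\beta(v_i,r_i),
\end{equation}
where
$$\beta(y,z)=h(z)+h'(z)(y-z)-h(y)=\int_y^z(u-y)\phi(u)\,du\ge0.$$
The vertex $v$ lies on an edge of the simplex. It therefore consists of $q$ copies of $k$, then $l$ copies of some $x\in[0,k]$, then zeros, where $f\le q<q+l\le p\le k-1$. The numbers $T=lx$ and $U=l(k-x)$ are integers. If $q=0$ then $f=0$, so $r_p\ge p$ and $lx=m\ge p^2\ge l^2$. Thus $q\ge1$ or $x\ge l$.

If $x\in\{0,k\}$ then $W(v)=L(m)$, and if $1\le x\le k-1$ then $W(v)\ge L(m)$ by Lemma~\ref{lem:two}. In both situations (\ref{eq:tangent}) completes the proof. Three cases remain.

\smallskip\noindent\emph{Case 1: $0<x<1$.}
Here $q\ge1$ and $1\le T<l\le k-2$. Let
$$\tau=\beta(0,1)=h(1)-h'(1)=\ln k-\psi(k)+\psi(2).$$
Since $\psi(k)<\ln k$ and $\psi(2)=0.422\ldots$, we have $\tau>\ln\frac32$. For $q<i\le q+l$ we have $r_i\ge1$, and so
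$$\beta(x,r_i)\ge\beta(x,1)=x\,h(1)+(1-x)\tau-h(x).$$
For $i\le q$ we have $\beta(k,r_i)=\beta(0,k-r_i)\ge(k-r_i)\tau$, by (\ref{eq:xphi}) and the integrality of $r_i$. Moreover, $\sum_{i\le q}(k-r_i)=\sum_{i>q}r_i-T\ge l-T$. Substituting these bounds into (\ref{eq:tangent}), and using (\ref{eq:near}) and Lemma~\ref{lem:concave}(c), we obtain
$$W(r)-L(m)\ge2\tau(l-T)-Z,\qquad\text{where }\ Z=T\Delta(1,l)-\bigl(Th(1)-h(T)\bigr).$$
Now $\Delta(1,l)=\frac1l\sum_{u=2}^l(l+1-u)d_u$ and $Th(1)-h(T)=\sum_{u=1}^{T-1}(T-u)d_u$. Hence
$$Z+(T-1)d_1=\sum_{u=2}^l\Bigl(T-\frac Tl(u-1)-\max\{T-u,0\}\Bigr)d_u.$$
The coefficients on the right are nonnegative and independent of $k$, and each $d_u$ decreases as $k$ grows. So the sum is at most its value for $k=l+2$. For that choice of $k$ we have $\Delta(1,l)=\eta_2$, and the left side is $h(T)-d_1=\ln\bigl(\binom{l+2}T\frac{l+1}{2(l+2)}\bigr)$. Returning to the actual value of $k$, and using $d_1>\ln2$, we conclude that
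$$e^Z\le\frac{l+1}{l+2}\binom{l+2}{T}2^{-T}\le\frac98\,2^{l-T}\le\Bigl(\frac94\Bigr)^{l-T}.$$
The middle inequality holds because $\binom{l+2}T$ is at most $6$, $10$, and $20$ for $l=2,3,4$, and at most $35\cdot2^{l-5}$ for $l\ge5$. Therefore $Z\le2\tau(l-T)$, as required.

\smallskip\noindent\emph{Case 2: $k-1<x<k$ and $q\ge1$.}
Replace $r_i$ by $k-r_{k+1-i}$ and $v_i$ by $k-v_{k+1-i}$. This preserves both sides of (\ref{eq:tangent}) and complements $(q,l,x)$. Afterwards $0<x<1$, $q\ge1$, $q+l\le k-1$, and $r_i\ge1$ for $q<i\le q+l$. These are the facts used in Case~1, so the same argument applies.

\smallskip\noindent\emph{Case 3: $k-1<x<k$ and $q=0$.}
Here $1\le U<l$ and $m=lk-U$. Let $G=h(l)-l\eta_l$. Concavity gives $G\ge0$ and $l\,h(U/l)\ge h(U)$, so
$$W(v)-L(m)=l\,h(U/l)-h(U)-\frac UlG\ge-G.$$
No row of the diagram is full, so $m\le p(k-1)$ and therefore $l<p$. Thus $v_p=0$ while $r_p\ge p>l$, and
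$$\beta(v_p,r_p)\ge\beta(0,l)=h(l)-l\,h'(l)\ge G.$$
Again (\ref{eq:tangent}) gives $W(r)\ge L(m)$.
\end{proof}

\begin{theorem}\label{thm:vertices}
For every $k\ge2$, the minimum number of vertices in a Nishio graph for puzzles with $k\times k$ blocks is exactly $A$, the number of $k\times k$ almost-balanced matrices.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:levels} and Theorem~\ref{thm:iso} give the lower bound $\sum_mN(m)=A$, and Eppstein's graph~\cite{Epp12} attains it.
\end{proof}

\section{Circuits}

The time to search a graph depends on its edges as well as its vertices. We bound the number of edges in a more general model, which can also join large partial placements to each other.

\begin{definition}
A \emph{placement circuit} is a circuit of two-input sum and product gates, with an input variable $x_c$ for each cell $c$, whose output polynomial has as its monomials exactly the products $\prod_{c\in P}x_c$ for the valid placements $P$. Their coefficients may be any positive integers.
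\end{definition}

In this section $k$ tends to infinity. We first locate some of the widest levels of Eppstein's graph. For $m=qk+t$, with $q$ an integer and $t\in[0,k]$ real, let $\tilde L(m)=(k-t)h(q)+t\,h(q+1)$. This is a concave function of $m$, and $L(m)=\tilde L(m)+h(t)$ at integers. For $|y-k/2|\le k/3$ we have $\phi(y)=O(1/k)$, and hence $h(y)\ge M-O((y-k/2)^2/k)$. In particular,
\begin{equation}\label{eq:middle}
\tilde L(m)=kM-O(1)\qquad\text{when }\ m=n/2+O(k).
\end{equation}
Put $\Lambda=e^{(k+1)M}$ and $q_0=\lfloor k/2\rfloor-1$. It follows that
\begin{equation}\label{eq:peak}
L(q_0k+t)\ge\ln\Lambda-O\bigl(1+(t-k/2)^2/k\bigr)\qquad\text{when }\ |t-k/2|\le k/3.
\end{equation}
Call an integer $q_0k+t$ \emph{central} if $|t-k/2|\le\sqrt k$. There are $\Theta(\sqrt k)$ central integers $m$, and each has $N(m)=\Theta(\Lambda)$. For large $k$, they lie between $n/2-2k$ and $n/2-k/4$.

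These levels hold a constant fraction of all the vertices. To see this, sum (\ref{eq:N}) over $t$ to get $A\le2^k\sum_q\max\{\binom kq,\binom k{q+1}\}^k$. Each step outward from the largest binomial coefficients multiplies them by at most $\frac k{k+2}$, and so multiplies their $k$th powers by at most $1/3$. Thus $A=O(2^ke^{kM})$. Since $e^M=2^k\sqrt{2/(\pi k)}\,(1+O(1/k))$, we obtain
\begin{equation}\label{eq:A}
A=\Theta(\sqrt k\,\Lambda)=\Theta\Bigl(2^n\Bigl(\frac8{\pi k}\Bigr)^{k/2}\Bigr).
\end{equation}

We need a weak form of stability for Theorem~\ref{thm:iso}.

\begin{lemma}\label{lem:stable}
Let $k$ be sufficiently large, and let $B$ be a matrix whose number of ones is within $2k$ of $n/2$. If some row sum of $B$ is at least $0.9k$ and some column sum is at most $0.1k$, then $w(B)\ge k^2\Lambda$.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $B$ for arbitrarily large $k$. They have $w(B)\le2^{n+o(n)}$. Choose a position $(i,j)$ uniformly at random, let $X$ be the entry of $B$ in that position, and put $\rho=r_i/k$ and $\kappa=c_j/k$. With $H$ denoting entropy, the usual estimate of binomial coefficients gives
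$$H(X\mid i)+H(X\mid j)=\tfrac1n\ln w(B)+o(1)\le\ln2+o(1)=H(X)+o(1).$$
Because $i$ and $j$ are independent and determine $X$, their mutual information given $X$ is $H(X\mid i)+H(X\mid j)-H(X)$, which is therefore $o(1)$. Pinsker's inequality, applied conditionally on each value of $X$, now gives
$$\mathbb E\,|X-2\rho\kappa|=o(1),\qquad\mathbb E\,|1-X-2(1-\rho)(1-\kappa)|=o(1).$$
The two expressions inside the absolute values sum to $-(2\rho-1)(2\kappa-1)$. Hence $\mathbb E|2\rho-1|\cdot\mathbb E|2\kappa-1|=o(1)$. Replacing $B$ by the transpose of its complement preserves its weight and the hypotheses, so we may assume that $\mathbb E|2\kappa-1|=o(1)$. Then $2\,\mathbb E[\rho(1-\rho)]=\mathbb E|X-\rho|=o(1)$. Since $\mathbb E\rho=\frac12+o(1)$, there is an $\epsilon=o(1)$ such that at least $(\frac12-\epsilon)k$ rows have sum at least $(1-\epsilon)k$.

Take a column with sum at most $0.1k$, choose $\lceil k/3\rceil$ of these rows that have a zero in it, and change those zeros to ones. Each chosen row has its factor in the weight multiplied by at most $2\epsilon$, and the column has its factor multiplied by at most $2^k$. By Theorem~\ref{thm:iso} and (\ref{eq:middle}), the new matrix has weight $\Omega(e^{kM})=\Omega(2^{-k}\Lambda)$. Therefore $w(B)=\Omega\bigl(4^{-k}(2\epsilon)^{-k/3}\Lambda\bigr)$, which exceeds $k^2\Lambda$ for large $k$. This is a contradiction.
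\end{proof}

\begin{lemma}\label{lem:gate}
Partition the blocks into sets $B_1,B_2,B_3$ of sizes $m_1,m_2,m_3$, with $m_1\ge m_2\ge1$. If the interval $[m_1,m_1+m_2)$ contains $z\ge1$ central integers, then $w(B_1,B_2,B_3)=\Omega(zk^2\Lambda)$.
\end{lemma}

\begin{proof}
First suppose that $B_2$ is a single block, whose band and stack contain $r$ and $c$ blocks of $B_1$ respectively. Then $z=1$ and
$$w(B_1,B_2,B_3)=w(B_1)(k-r)(k-c)=w(B_3)(r+1)(c+1).$$
By Theorem~\ref{thm:iso} and (\ref{eq:peak}), both $w(B_1)$ and $w(B_3)$ are $\Omega(\Lambda)$. We are done if $r,c\le0.9k$ or if $r,c\ge0.1k$. Otherwise Lemma~\ref{lem:stable} applies to $B_1$ or its transpose.

Now let $m_2\ge2$. If $a+b+c=k$, then
$$\Bigl(\frac{k!}{a!\,b!\,c!}\Bigr)^2=\binom ka\binom kc\prod_{i=1}^b\Bigl(1+\frac ai\Bigr)\Bigl(1+\frac ci\Bigr)\ge\binom ka\binom kc\binom kb.$$
Multiplying over all lines and applying Theorem~\ref{thm:iso}, we find that
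$$2\ln w(B_1,B_2,B_3)\ge L(m_1)+L(m_2)+L(m_3).$$
Write the right side as $2\ln\Lambda+Y$. Since $z\le\min\{m_2,2\sqrt k+1\}$, it suffices to show that $Y\ge4\ln k-O(1)$ when $m_2=2$ and that $Y\ge5\ln k-O(1)$ when $m_2\ge3$.

If $m_2\le k/4$, then (\ref{eq:peak}) applies to $m_1$ and to $m_1+m_2=n-m_3$, and shows that $L(m_1)$ and $L(m_3)$ are at least $\ln\Lambda-O(m_2)$. Also $N(m_2)=\binom k{m_2}k^{m_2}\ge(k^2/m_2)^{m_2}$. Thus $Y\ge m_2\ln(k^2/m_2)-O(m_2)$. This bound is $2m_2\ln k-O(1)$ for $m_2\le5$, and is at least $m_2(\ln k-O(1))$ for $m_2\ge6$, so it is large enough in both ranges.

If $m_2>k/4$, let $m$ be a central integer in the interval. Then $m_2\le m_1\le m\le n/2-k/4$, so $k/2\le m_3<n-m\le n/2+2k$. The triple $(m_1,m_2,m_3)$ therefore lies in the polygon of triples that sum to $n$ and have all their coordinates in $[k/4,\,n/2+2k]$. The vertices of this polygon are the permutations of $(k/4,\ n/2+2k,\ n/2-9k/4)$. By the concavity of $\tilde L$ and (\ref{eq:middle}),
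$$L(m_1)+L(m_2)+L(m_3)\ge\tfrac k4\ln k+2kM-O(1).$$
Hence $Y\ge\frac k4\ln k-O(k)$, which again is large enough.
\end{proof}

\begin{theorem}\label{thm:circuits}
For $n\times n$ puzzles with square blocks, the minimum number of gates in a placement circuit and the minimum number of edges in a Nishio graph are both $\Theta(nA)$. The lower bound for circuits holds even if only product gates are counted.
\end{theorem}

\begin{proof}
A Nishio graph, pruned as in the proof of Lemma~\ref{lem:levels}, yields a placement circuit that computes at each vertex the sum, over paths from the source, of the products of their labels. This takes at most one product gate and one sum gate per edge. Eppstein's graph has at most $nA$ edges, so it remains only to prove the lower bound on product gates.

We may assume that every gate has a path to the output. There is no cancellation, so for each gate there is a fixed monomial that extends all of the gate's monomials to valid placements. All monomials of the gate therefore cover the same rows, columns, and blocks. For a product gate, let $B_1$ and $B_2$ be the sets of blocks covered by its two inputs, with $|B_1|\ge|B_2|$, and let $B_3$ be the remaining blocks. Give the gate the weight $w(B_1,B_2,B_3)$.

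For each valid placement $P$, trace its monomial back from the output along a path. At a sum gate, move to an input that has the current monomial. At a product gate, factor the current monomial into monomials of the two inputs, and follow the factor that covers $B_1$. The intervals $[\,|B_1|,\,|B_1|+|B_2|\,)$ of the product gates on this path partition $[1,n)$. By Lemma~\ref{lem:gate} and (\ref{eq:A}), the total weight of these gates is $\Omega(\sqrt k\,k^2\Lambda)=\Omega(nA)$.

If the path for $P$ uses a product gate, then the cells of $P$ in each of that gate's three sets occupy rows and columns determined by the gate. By Lemma~\ref{lem:fraction}, a gate of weight $w$ lies on the path for a uniformly random $P$ with probability at most $1/w$. The expected total weight of the path is therefore at most the number of product gates.
\end{proof}

The same $\Theta(nA)$ bound holds for circuits of two-input $\min$ and $+$ gates that take a nonnegative cost for each cell as their inputs and return the least total cost of a valid placement. This follows from a known transfer principle~\cite{JerSni82,Juk15}: a $(\min,+)$ circuit that evaluates a homogeneous multilinear polynomial on all nonnegative inputs can be converted, without adding gates, to a circuit of sums and products with the same set of monomials.

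\section{Conclusions}

For square blocks, the graph of almost-balanced matrices cannot be improved by even one vertex among read-once graphs, and passing to monotone arithmetic or $(\min,+)$ circuits can save only a constant factor in time. The subexponential time now attainable for Nishio is thus out of reach for these kinds of dynamic programming.

Circuits can do somewhat better than a direct evaluation of Eppstein's graph. For $9\times9$ puzzles, its $936$ edges call for $927$ multiplications. If we instead sweep each stack separately with $135$ multiplications, join two of the stacks with $6^3$ more, and join the third with $3^3$ more, we use only $648$. What is the exact minimum for general $k$? Does Eppstein's graph also have exactly the fewest edges among Nishio graphs?

Rectangular blocks will require a different argument. For $2\times3$ blocks, sweeping in one direction gives levels of sizes $1,6,12,8,12,6,1$, and sweeping in the other gives $1,6,9,18,9,6,1$, so neither is smallest on every level. Is the better of the two sweeps nevertheless always smallest in total? Finally, our proof depends on the read-once condition. Can a graph whose paths may test the same cell repeatedly be exponentially smaller?

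\end{document}
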